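\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,linesnumbered]{algorithm2e}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calK}{\mathcal{K}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\one}[1]{\mathbf{1}[#1]}
\newcommand{\tO}{\widetilde{O}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\poly}{poly}

\title{Properly Learning Massart Halfspaces Without Outlier Removal}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
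Chen, Koehler, Moitra, and Yau \cite{CKMY20} proved that halfspaces with Massart noise of rate $\eta$ can be properly learned to error $\eta+\epsilon$, over any distribution on $b$-bit vectors in $\R^d$, in polynomial time and from $\tO(\poly(d,b)/\epsilon^3)$ samples. Their proof rests on the outlier removal theorem of Dunagan and Vempala. We show that no such theorem is needed. It is enough to run the ellipsoid method and to query it at random points near the center, rather than at the center itself. The proof uses only the inequalities of Chebyshev and Hoeffding and two textbook facts about linear programming, which we also prove. It gives more than the original:
\begin{itemize}
\item[(1)] The sample complexity drops to $\tO(\poly(d,b)/\epsilon^2)$.
\item[(2)] After changing one definition, the same proof converts any classifier into a halfspace that is almost as accurate, at the same cost.
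\item[(3)] With a short additional argument, $\tO(d^5/\epsilon^2)$ samples suffice for proper learning, whatever the value of $b$.
\end{itemize}
\end{abstract}

\section{Introduction}

Learning a halfspace from clean examples is a linear programming problem. How much label noise can be added before the problem becomes intractable, and how much must the algorithm change? We study this in the Massart model \cite{MN06}. Here $X$ has an arbitrary distribution on $\R^d$, and its label $\sgn\ip{w^*}{X}$ is flipped with an unknown probability $\eta(X)\le\eta<1/2$.

Diakonikolas, Gouleakis, and Tzamos \cite{DGT19} gave the first efficient algorithm for this problem. It achieves error $\eta+\epsilon$, and there is now good evidence that efficient algorithms cannot do substantially better \cite{DK22,NT22}. Its hypothesis, however, is not a halfspace. Chen, Koehler, Moitra, and Yau \cite{CKMY20} then obtained the same error with a \emph{proper} learner. When the examples have a large margin, their theorem has since received very short proofs, by Chandrasekaran, Kontonis, Stavropoulos, and Tian \cite{CKST24} and by Diakonikolas and Zarifis \cite{DZ24}.

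These proofs do not cover the general case, where the margin can be exponentially small. There, the Massart learners that we know of all call a subroutine that makes the data well conditioned. In \cite{DGT19,CKMY20} it is outlier removal \cite{BFKV98,DV04}. In the improper learners of Diakonikolas, Kane, and Tzamos \cite{DKT21,DTK23} it is an algorithmic Forster transform. Each subroutine is a substantial theorem in its own right.

\subsection{Our Results}

We give a self-contained proof of the proper learning theorem of \cite{CKMY20} in which the data is never conditioned. The place of outlier removal is taken by a count of the terms of an arithmetic progression that fall in an interval (Lemma~\ref{lem:margin}).

\begin{theorem}[Informal, see Theorem~\ref{thm:main}]\label{thm:main-informal}
For any $\eta$-Massart halfspace over $b$-bit vectors in $\R^d$, a halfspace with error at most $\eta+\epsilon$ can be found in time $\poly(d,b,1/\epsilon)$ from $\tO(\poly(d,b)/\epsilon^2)$ samples.
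\end{theorem}

\noindent
The bound in \cite{CKMY20} is $\tO(\poly(d,b)/\epsilon^3)$. That paper notes a lower bound of $\Omega(1/\epsilon^2)$, for $\eta$ close to $1/2$, and asks whether an efficient algorithm can match it. The works \cite{CKST24,DZ24} did so under a margin assumption. We know of no earlier bound of this order without one.

The knowledge distillation theorem of \cite{CKMY20} has the same proof, and its dependence on $\epsilon$ improves from $1/\epsilon^4$ to $1/\epsilon^2$.

\begin{theorem}[Informal, see Theorem~\ref{thm:distill}]\label{thm:distill-informal}
Given also query access to any classifier $h$, a halfspace with error at most $\err(h)+\epsilon$ can be found within the same time and sample bounds.
\end{theorem}

\noindent
Finally, Forster transforms were brought to this problem in order to make the sample complexity independent of $b$ \cite{DKT21}. They are not needed for that purpose either.

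\begin{theorem}[Informal, see Theorem~\ref{thm:reuse}]\label{thm:reuse-informal}
In Theorem~\ref{thm:main-informal}, $\tO(d^5/\epsilon^2)$ samples suffice.
\end{theorem}

\noindent
We have not optimized the powers of $d$, and we do not reach the bound of roughly $d/\epsilon^2$ asked for in \cite{CKST24}.

\paragraph{Roadmap}
Section~\ref{sec:overview} explains the idea and its relation to earlier work, and Section~\ref{sec:prelims} fixes notation. Section~\ref{sec:proper} proves Theorem~\ref{thm:main-informal}. Section~\ref{sec:extensions}, on which nothing else depends, proves Theorems~\ref{thm:distill-informal} and~\ref{thm:reuse-informal}. Appendix~\ref{apdx:lp} proves the two facts about linear programming.

\section{Overview of Techniques}\label{sec:overview}

\paragraph{An idealized separating hyperplane.}
We start from the same vector as \cite{CKMY20}, the gradient of the LeakyRelu loss reweighted by the inverse margin:
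\[
g(w)=\E\left[\big(\one{\sgn\ip{w}{X}\ne Y}-\eta\big)\frac{X}{\ip{w}{X}}\right].
\]
Plainly $\ip{g(w)}{w}=\err(w)-\eta$, and the Massart condition gives $\ip{g(w)}{w^*}\le0$. So $g(w)$ separates any bad $w$ from $w^*$, which is what the ellipsoid method needs. The whole difficulty is in estimating it. The quantity $\ip{g(w)}{w^*}$ is an average of terms of size $|\ip{w^*}{X}|/|\ip{w}{X}|$, and this ratio can be exponentially large.

\paragraph{A random query has a margin.}
The ellipsoid method does not insist on a cut through the center. Any point in a copy of the ellipsoid shrunk by a factor $O(d)$ will do, so we choose $w$ there at random. For any fixed $x$, the number $\ip{w}{x}$ is then spread over a $1/\poly(d)$ fraction of the range of $\ip{\cdot}{x}$ on the ellipsoid. That range contains $\ip{w^*}{x}$. Hence the ratio above exceeds $s$ with probability at most $\poly(d)/s$, whatever the distribution of $X$.

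\paragraph{Two queries.}
With a tail of order $1/s$, one would have to discard an $\epsilon$ fraction of the examples and accept a variance of order $1/\epsilon$ on the rest. This leads to the rate $1/\epsilon^3$. It is no harder to draw two independent points $w_1,w_2$ and to divide by $|\ip{w_1}{x}|+|\ip{w_2}{x}|$. The tail becomes $\poly(d)/s^2$, and nothing has to be discarded. The new weights still compute a zero-one loss: the average loss along the segment from $w_1$ to $w_2$.

\paragraph{Comparison to previous approaches.}
In \cite[Section 4.2]{CKMY20} the query $w$ is arbitrary. Each call to the oracle applies the theorem of \cite{DV04} to the law of $X/|\ip{w}{X}|$, deduces a comparison between first and second moments, and uses Bernstein's inequality with a leakage parameter larger than $\eta$. We keep their vector $g$, its sign property (Lemma~\ref{lem:sign}), and the cutting-plane framework, and we replace this estimation step.

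The LeakyRelu loss was brought to the Massart model in \cite{DGT19}. The reweighting is implicit in Cohen's algorithm for random classification noise \cite{Coh97}, and bounded versions of it are used in \cite{DKTZ24,CKST24,DZ24}. Shallow cuts are due to Yudin and Nemirovskii; see \cite[Section 3.3]{GLS88}. Feldman, Guzm\'an, and Vempala \cite{FGV17} estimate gradients in the norm defined by the current body of a cutting-plane method, for convex losses of bounded range. That random perturbation creates a margin is familiar from smoothed analysis \cite{BD02}, where it is the data that is perturbed. Slight perturbations of $w$ are used in \cite{Coh97,CKMY20}, but only to avoid division by zero. What we believe to be new is perturbing the query on the scale of the ellipsoid, and the two-point weights.

\section{Technical Preliminaries}\label{sec:prelims}

\subsection{Generative Model}

\begin{definition}[Massart halfspace]\label{def:model}
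Let $b\ge1$ and $0\le\eta<1/2$. Let $X$ be a random vector whose support $\calX$ consists of vectors in $\mathbb{Z}^d$ with entries of absolute value at most $2^b$. Let $f(x)=\sgn\ip{w^*}{x}$, where $\ip{w^*}{x}\neq0$ on $\calX$. A pair $(X,Y)$ with $Y\in\{\pm1\}$ is an \emph{$\eta$-Massart halfspace} if $\eta(x):=\Pr[Y\ne f(x)\mid X=x]\le\eta$ for all $x\in\calX$.
\end{definition}

Rational examples reduce to integer ones by clearing denominators. The absence of points on the target hyperplane is also required in \cite[Section 4.4]{CKMY20}, where the vectors that agree with $w^*$ on $\calX$ must have positive volume. If the target has a threshold, or gives a fixed label to points on its boundary, we shift the threshold slightly and append a coordinate $1$ to every example. Definition~\ref{def:model} then applies, and the output is a halfspace with a threshold.

\subsection{Notation}

For hypotheses we set $\sgn(0)=1$ and $\err(w)=\Pr[\sgn\ip{w}{X}\ne Y]$. The \emph{excess loss} of $w$ on an example is
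\begin{equation}\label{eq:loss}
\ell(w;x,y)=\one{\sgn\ip{w}{x}\ne y}-\eta\ \in[-1,1],
\end{equation}
so the goal is to find $w$ with $\E[\ell(w;X,Y)]\le\epsilon$. The learner is given $\eta$ and $\epsilon,\delta\in(0,1)$ as rational numbers. Norms are Euclidean, and $\tO$ hides factors polylogarithmic in its argument and in $1/\delta$.

For an invertible matrix $B$, let $\calE(a,B)=\{a+Bz:\|z\|\le1\}$. A point $a+B\xi$ of this ellipsoid is \emph{near-central} if $\|\xi\|\le1/(20d)$.

\subsection{Tools from Linear Programming}

Let $\calK=\{v\in\R^d: f(x)\ip{v}{x}\ge0\text{ for all }x\in\calX\}$ and $R=(d2^b)^{d+2}$. The next two facts are standard and have nothing to do with noise. Short proofs are in Appendix~\ref{apdx:lp}.

\begin{fact}\label{fact:ball}
The set $\calK\cap\calE(0,RI)$ contains a ball of radius $1$.
\end{fact}

\begin{fact}[Shallow cuts]\label{fact:cut}
There is a polynomial-time procedure $\textsc{Cut}(\calE,g)$ which, given a rational ellipsoid $\calE$ and a rational vector $g$, returns a rational ellipsoid $\calE'$ such that $\vol(\calE')\le e^{-1/(13d)}\vol(\calE)$ and
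\[
\calE'\supseteq\{v\in\calE:\ip{g}{v}<\ip{g}{w}\}\qquad\text{for every near-central point $w$ of $\calE$.}
\]
After $t$ applications starting from $\calE(0,RI)$, the entries of $a$ and $B$ have $O(t\log(2d)+\log R)$ bits.
\end{fact}

\section{Properly Learning Massart Halfspaces}\label{sec:proper}

In this section we prove the main result.

\begin{theorem}\label{thm:main}
Let $(X,Y)$ be an $\eta$-Massart halfspace. With probability at least $1-\delta$, \textsc{Learn} (Algorithm~\ref{alg:learn}) outputs $w$ with $\err(w)\le\eta+\epsilon$. It draws $\tO(d^{10}b^2/\epsilon^2)$ samples and runs in time $\poly(d,b,1/\epsilon,\log(1/\delta))$.
\end{theorem}

\subsection{A Randomized Separation Oracle}

The oracle is Algorithm~\ref{alg:oracle}. It depends on a sample size $n\ge4/\epsilon$, to be chosen later. Put
\[
r=\frac{1}{20d\lceil\sqrt d\,\rceil},\qquad \Lambda=321d^2.
\]
The choice of $r$ makes the points $w_1,w_2$ in Step~\ref{step:draw} near-central.

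\begin{algorithm}[ht]
\DontPrintSemicolon
\caption{\textsc{TwoPointOracle}$(\calE(a,B))$}\label{alg:oracle}
Draw $\xi_1,\xi_2$ independently and uniformly from $\{r/n,2r/n,\dots,r\}^d$. Set $w_i=a+B\xi_i$.\label{step:draw}\;
Draw $n$ fresh examples $(x_1,y_1),\dots,(x_n,y_n)$.\;
If one of the points $w=(1-\frac kn)w_1+\frac kn w_2$, $k=1,\dots,n$, has $\frac1n\sum_j\ell(w;x_j,y_j)\le\epsilon/2$, \emph{accept} it.\label{step:test}\;
Otherwise compute, for $i=1,2$,
\[
g_i=\frac1n\sum_{j=1}^n\frac{\ell(w_i;x_j,y_j)\,\sgn\ip{w_i}{x_j}}{|\ip{w_1}{x_j}|+|\ip{w_2}{x_j}|}\;x_j,
\]
omitting terms with zero denominator. Return the $g_i$ for which $\ip{g_i}{w_i}$ is larger.\;
\end{algorithm}

\begin{theorem}\label{thm:oracle}
Fix an ellipsoid $\calE$ and a point $v\in\calK\cap\calE$. With probability at least $1-400\Lambda^2\ln n/(\epsilon^2n)$, \textsc{TwoPointOracle}$(\calE)$ either accepts a point or returns a vector $g_i$ with
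\[
\ip{g_i}{v}<\epsilon/8\le\ip{g_i}{w_i}.
\]
\end{theorem}

We need three lemmas, each about a single example. The first is the sign property from \cite{DGT19,CKMY20}, and is our only use of the Massart condition.

\begin{lemma}\label{lem:sign}
For all $w\in\R^d$, $v\in\calK$ and $x\in\calX$, we have $\E[\ell(w;x,Y)\mid X=x]\cdot\sgn\ip{w}{x}\cdot\ip{v}{x}\le0$.
\end{lemma}

\begin{proof}
If $\sgn\ip{w}{x}=f(x)$, the expectation is $\eta(x)-\eta\le0$ and $\sgn\ip{w}{x}\cdot\ip{v}{x}\ge0$. Otherwise the expectation is $1-\eta(x)-\eta\ge0$ and $\sgn\ip{w}{x}\cdot\ip{v}{x}\le0$.
\end{proof}

The second explains the choice of weights.

\begin{lemma}\label{lem:segment}
Let $t_i=\ip{w_i}{x}$ and $w(\tau)=(1-\tau)w_1+\tau w_2$. If $t_1,t_2$ are not both zero, then
\[
\frac{|t_1|\,\ell(w_1;x,y)+|t_2|\,\ell(w_2;x,y)}{|t_1|+|t_2|}
=\int_0^1\ell(w(\tau);x,y)\,d\tau
\ \ge\ \frac1n\sum_{k=1}^n\ell(w(k/n);x,y)-\frac1n.
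\]
\end{lemma}

\begin{proof}
Let $\tau_0=|t_1|/(|t_1|+|t_2|)$. The sign of $(1-\tau)t_1+\tau t_2$ is $\sgn t_1$ for $0\le\tau<\tau_0$ and $\sgn t_2$ for $\tau_0<\tau\le1$. This gives the equality. The integrand is monotone and varies by at most $1$, which gives the inequality.
\end{proof}

The third replaces outlier removal. Write $W(x)=\max_{u\in\calE}|\ip{u}{x}|$.

\begin{lemma}\label{lem:margin}
Let $w=a+B\xi$ be drawn as in Step~\ref{step:draw}. For every $x\ne0$ and $0<s\le n$,
\[
\Pr\big[\,|\ip{w}{x}|\le W(x)/s\,\big]\le\Lambda/s.
\]
\end{lemma}

\begin{proof}
We may assume $s\ge2$. Let $z=B^\top x\neq 0$. The function $\ip{\cdot}{x}$ varies by $2\|z\|$ on $\calE$, so $W(x)\le|\ip{w}{x}|+2\|z\|$. The event therefore forces $|\ip{w}{x}|\le2\|z\|/(s-1)\le4\|z\|/s$.

Choose $k$ with $|z_k|\ge\|z\|/\sqrt d$, and fix every coordinate of $\xi$ but the $k$th. Then $\ip{w}{x}=\ip{a}{x}+\ip{\xi}{z}$ is uniform on an arithmetic progression with $n$ terms and step at least $r\|z\|/(n\sqrt d)$. An interval of length $8\|z\|/s$ contains at most $8n\sqrt d/(rs)+1$ of these terms. So the probability is at most $8\sqrt d/(rs)+1/n\le(320d^2+1)/s$.
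\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:oracle}]
Let
\[
\rho_j=\frac{W(x_j)}{|\ip{w_1}{x_j}|+|\ip{w_2}{x_j}|}\in(0,\infty].
\]
If $\rho_j\ge s$, then the event of Lemma~\ref{lem:margin} holds for both $w_1$ and $w_2$. These points are independent, so for every value of $x_j$ we have $\Pr[\rho_j\ge s]\le\Lambda^2/s^2$ for $0<s\le n$. Let $G$ be the event that $\rho_j<n$ for all $j$. Then
\begin{equation}\label{eq:tails}
\Pr[G^c]\le\frac{\Lambda^2}{n},
\qquad
\E[\min(\rho_j,n)^2]\le1+\int_1^n2s\cdot\frac{\Lambda^2}{s^2}\,ds\le3\Lambda^2\ln n.
\end{equation}

Suppose that $G$ holds, so that no denominator vanishes, and that no point is accepted. Averaging Lemma~\ref{lem:segment} over the examples gives
\begin{equation}\label{eq:progress}
\ip{g_1}{w_1}+\ip{g_2}{w_2}\ge\epsilon/2-1/n\ge\epsilon/4.
\end{equation}
Hence the vector returned satisfies $\ip{g_i}{w_i}\ge\epsilon/8$.

It remains to bound $\ip{g_i}{v}$, which we regard as defined whether or not a point is accepted. Fix $i$, and condition on values of $w_1,w_2,x_1,\dots,x_n$ for which $G$ holds. Only the labels are still random, so $\ip{g_i}{v}$ is an average of $n$ independent terms. The $j$th term has mean at most $0$ by Lemma~\ref{lem:sign}, and absolute value at most $\rho_j$ because $v\in\calE$. By Chebyshev's inequality, $\ip{g_i}{v}\ge\epsilon/8$ has conditional probability at most $64\sum_j\rho_j^2/(\epsilon n)^2$. By \eqref{eq:tails},
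\[
\Pr\big[G\text{ and }\ip{g_i}{v}\ge\epsilon/8\big]\le\frac{192\Lambda^2\ln n}{\epsilon^2n}.
\]
Adding these bounds for $i=1,2$ to $\Pr[G^c]$ proves the theorem.
\end{proof}

\subsection{The Cutting-Plane Learner}

For a sufficiently large absolute constant $C$, set
\[
T=\lceil13d\ln(4R^d)\rceil=O\big(d^3(b+\log d)\big),
\qquad
n=\left\lceil\frac{CT\Lambda^2}{\epsilon^2}\ln\frac{T\Lambda}{\epsilon\delta}\right\rceil.
\]
The failure probability in Theorem~\ref{thm:oracle} is then at most $1/(4T)$.

\begin{algorithm}[ht]
\DontPrintSemicolon
\caption{\textsc{Learn}$(\eta,\epsilon,\delta)$}\label{alg:learn}
\For{each of $\lceil\log_2(2/\delta)\rceil$ independent runs}{
  $\calE\gets\calE(0,RI)$.\;
  \For{$t=1$ \KwTo $T$}{
    Call \textsc{TwoPointOracle}$(\calE)$. If it accepts a point, output that point and halt.\;
    Otherwise it returns a vector $g$. Set $\calE\gets\textsc{Cut}(\calE,g)$.\;
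  }
}
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We first show that a run accepts with probability at least $1/2$. Let $v$ be uniform in the ball of Fact~\ref{fact:ball}, independently of the algorithm. By Theorem~\ref{thm:oracle} and Fact~\ref{fact:cut}, a round that starts with $v\in\calE$ cuts $v$ off with probability at most $1/(4T)$. So with probability at least $3/4$, the run either accepts or ends with $v\in\calE$. But if the run does not accept, its final ellipsoid has at most $R^de^{-T/(13d)}\le1/4$ times the volume of a unit ball, and so contains $v$ with probability at most $1/4$. The claim follows, and some run accepts with probability at least $1-\delta/2$.

Next we check that an accepted point is good. Each point tested in Step~\ref{step:test} is independent of the examples used to test it. By Hoeffding's inequality, a point with $\E[\ell(w;X,Y)]>\epsilon$ passes with probability at most $e^{-n\epsilon^2/8}$. There are at most $nT\lceil\log_2(2/\delta)\rceil$ tests, so by the choice of $n$ the probability that any such point passes is at most $\delta/2$.

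The algorithm draws at most $nT\lceil\log_2(2/\delta)\rceil=\tO(d^{10}b^2/\epsilon^2)$ examples. By Fact~\ref{fact:cut} it works throughout with rationals of polynomial length, which gives the running time.
\end{proof}

\section{Two Extensions}\label{sec:extensions}

\subsection{Distilling an Arbitrary Classifier}

\begin{theorem}\label{thm:distill}
Let $(X,Y)$ be an $\eta$-Massart halfspace, and suppose we can query $h:\calX\to\{\pm1\}$. Let $\err(h)=\Pr[h(X)\ne Y]$. Within the time and sample bounds of Theorem~\ref{thm:main}, we can find $w$ with $\err(w)\le\err(h)+\epsilon$, with probability at least $1-\delta$.
\end{theorem}

\begin{proof}
Replace $\eta$ in \eqref{eq:loss} by $\one{h(x)\ne y}$. We still have $|\ell|\le1$, and now $\E[\ell(w;X,Y)]=\err(w)-\err(h)$. Lemma~\ref{lem:sign} used only that the conditional mean of the subtracted term lies between $\eta(x)$ and $1-\eta(x)$. Lemma~\ref{lem:segment} used only that this term does not depend on $w$. Both properties still hold, and the rest of Section~\ref{sec:proper} applies unchanged.
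\end{proof}

\subsection{Sample Complexity Independent of the Bit Complexity}

The sample bound of Theorem~\ref{thm:main} depends on $b$ only through the number of rounds. To remove this dependence we use the same examples in every round. We need two standard consequences of the fact that homogeneous halfspaces have VC dimension $d$ \cite[Section 8.3]{Ver18}. First, they cut out at most $(n+1)^d$ subsets of any $n$ points. Second, with probability $1-\delta$, all of their empirical errors on $n$ examples are within $O(\sqrt{(d+\log(1/\delta))/n})$ of their true errors.

\begin{theorem}\label{thm:reuse}
The guarantee of Theorem~\ref{thm:main} can be achieved in time $\poly(d,b,1/\epsilon,\log(1/\delta))$ from $n=\tO(d^5/\epsilon^2)$ samples.
\end{theorem}

\begin{proof}
Draw $n$ examples once, and make a single run of \textsc{Learn} that uses them in every round. In each round, repeat Step~\ref{step:draw} of the oracle until
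\[
Q:=\sum_{j}\frac{\ip{a}{x_j}^2+\|B^\top x_j\|^2}{(|\ip{w_1}{x_j}|+|\ip{w_2}{x_j}|)^2}\le12\Lambda^2n\lceil\ln n\rceil,
\]
where $Q=\infty$ if a denominator vanishes. Since $W(x)=|\ip{a}{x}|+\|B^\top x\|$, we have $Q\le\sum_j\rho_j^2\le2Q$. The bounds \eqref{eq:tails} hold for any fixed examples. So by Markov's inequality each attempt succeeds with probability at least $3/4-\Lambda^2/n\ge1/2$. We allow $\lceil\log_2(3T/\delta)\rceil$ attempts per round, which suffices in all rounds with probability at least $1-\delta/3$.

With probability at least $1-\delta/3$, all empirical errors are accurate to within $\epsilon/2$, so any accepted point is good. Next, let $\zeta_j=y_j-\E[Y\mid X=x_j]$ and $\kappa=2\ln(6(n+1)^{4d}/\delta)$. Condition on the $x_j$. By Hoeffding's inequality and a union bound, with probability at least $1-\delta/3$,
\begin{equation}\label{eq:discrepancy}
\Big|\sum_{j\in S}\zeta_j\Big|\le\sqrt{\kappa|S|}
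\end{equation}
for each of the at most $(n+1)^{4d}$ index sets $S$ cut out by an intersection of four homogeneous halfspaces. Assume that all three events hold. We show that the run accepts.

Consider a round that does not accept, and any $v\in\calK\cap\calE$. Put $p_j=\ip{v}{x_j}/(|\ip{w_1}{x_j}|+|\ip{w_2}{x_j}|)$, so that $\|p\|^2\le2Q=O(\Lambda^2n\log n)$. We have
\[
\ip{g_i}{v}=\frac1{2n}\sum_j\big((1-2\eta)\sgn\ip{w_i}{x_j}-y_j\big)p_j\le\frac1{2n}\Big|\sum_j\zeta_jp_j\Big|,
\]
because by Lemma~\ref{lem:sign} each term becomes nonpositive when $y_j$ is replaced by $\E[Y\mid X=x_j]$. For $s>0$, the set $\{j:p_j\ge s\}$ is cut out by the four inequalities $\ip{v\pm sw_1\pm sw_2}{x}\ge0$. It has at most $\min(n,\|p\|^2/s^2)$ elements, and it is empty for $s>\|p\|$. The same holds for $\{j:p_j\le-s\}$, with $-v$ in place of $v$. So \eqref{eq:discrepancy} gives
\begin{align*}
\Big|\sum_j\zeta_jp_j\Big|
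&=\bigg|\int_0^{\|p\|}\Big(\sum_{j:\,p_j\ge s}\zeta_j-\sum_{j:\,p_j\le-s}\zeta_j\Big)ds\bigg|\\
&\le2\sqrt\kappa\int_0^{\|p\|}\min\Big(\sqrt n,\frac{\|p\|}{s}\Big)ds
=\sqrt\kappa\,\|p\|\,(2+\ln n).
\end{align*}
Thus $\ip{g_i}{v}\le O\big(\Lambda\sqrt{\kappa\log^3n/n}\big)$, which is below $\epsilon/8$ for a suitable $n=\tO(d^5/\epsilon^2)$. By \eqref{eq:progress} and Fact~\ref{fact:cut}, the cut keeps all of $\calK\cap\calE$. The ellipsoid therefore always contains the ball of Fact~\ref{fact:ball}. After $T$ cuts its volume would be too small for this, so the run accepts.
\end{proof}

\appendix

\section{Proofs of Facts~\ref{fact:ball} and~\ref{fact:cut}}\label{apdx:lp}

Both arguments are classical; see \cite{Sch86,GLS88}.

\begin{proof}[Proof of Fact~\ref{fact:ball}]
Let $M=d2^b$. Since $\calX$ is finite, a multiple of $w^*$ lies in the polyhedron $\{v:f(x)\ip{v}{x}\ge1\text{ for all }x\in\calX\}$. A minimal face of this polyhedron is the solution set of some of the equations $f(x)\ip{v}{x}=1$. Solve these by Cramer's rule on a maximal nonsingular submatrix, setting the other variables to zero. This gives a point $v_0$ of the polyhedron whose entries have absolute value at most $d!\,2^{bd}\le M^d$. For $\|z\|\le1$ and $x\in\calX$ we then have $f(x)\ip{Mv_0+z}{x}\ge M-\|x\|\ge0$, and also $\|Mv_0+z\|\le\sqrt d\,M^{d+1}+1\le R$.
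\end{proof}

\begin{proof}[Proof of Fact~\ref{fact:cut}]
Let $\calE=\calE(a,B)$ and $\alpha=1/(10d)$. Let $q=B^\top g/\|B^\top g\|$, or $q=e_1$ if $g=0$. Take a rational unit vector $u$ with $\|u-q\|\le\alpha/2$, and return $\calE'=\calE(a',B')$, where
\[
a'=a-\alpha Bu,\qquad B'=(1+2\alpha^2)\,B\,(I-\alpha uu^\top).
\]

\emph{Volume.} It is multiplied by $(1+2\alpha^2)^d(1-\alpha)\le e^{2d\alpha^2-\alpha}\le e^{-1/(13d)}$.

\emph{Containment.} Let $v=a+Bz\in\calE$, let $w=a+B\xi$ be near-central, and suppose $\ip{g}{v}<\ip{g}{w}$. Then $\ip{q}{z}<\ip{q}{\xi}\le\alpha/2$, so $s:=\ip{u}{z}$ lies in $[-1,\alpha]$. Splitting $z$ along $u$ and its orthogonal complement,
\[
(1+2\alpha^2)^2\,\|B'^{-1}(v-a')\|^2=\|(I-\alpha uu^\top)^{-1}(z+\alpha u)\|^2\le1-s^2+\frac{(s+\alpha)^2}{(1-\alpha)^2}.
\]
The right side is convex in $s$. It equals $1$ at $s=-1$, and is at most $1+4\alpha^2$ at $s=\alpha$ because $\alpha\le1/10$. So it is at most $(1+2\alpha^2)^2$, and $v\in\calE'$.

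\emph{Bit length.} By symmetry assume $q_d\ge0$. The map $\sigma(p)=(2p,\,1-\|p\|^2)/(1+\|p\|^2)$ from $\R^{d-1}$ to the unit sphere is $2$-Lipschitz. We have $q=\sigma(p)$ for $p=(q_1,\dots,q_{d-1})/(1+q_d)$, and $\|p\|\le1$. Compute $p'$ whose coordinates are multiples of $1/(40d^2)$ within $1/(40d^2)$ of those of $p$, and set $u=\sigma(p')$. Then $\|u-q\|\le\alpha/2$, and the entries of $u$ have a common denominator of size $O(d^4)$. So each cut multiplies the common denominator of $a$ and $B$ by at most $\poly(d)$, and multiplies $\|a\|+\|B\|$ by at most $2$.
\end{proof}

\end{document}
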